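# Sharp Exponents in the Multiplier Rule for Approximate Minima along Polyhedral Sets of Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a δ-approximate directional Pareto minimum satisfies the multiplier rule when the directions fill a finite union of polyhedral cones in $\mathbb R^n$. The problems are unconstrained, the $m\ge 2$ objectives have Lipschitz derivatives, and the ordering cone is closed, convex, pointed, solid and semialgebraic. The optimal tolerance has order $\delta^\theta$, and the possible exponents are exactly the rationals in $[0,1/2]$. For two objectives and $n\ge2$ there is a sharp gap: either $\theta=1/2$ or $\theta\le (n-2)/(2n-2)$. We also find, up to constant factors, the least dimension in which a given $\theta\in(0,1/2)$ occurs. It is the logarithm of the denominator of $\theta$ if $m\geq3$, and this logarithm plus $(1-2\theta)^{-1}$ if $m=2$. For the componentwise order, deciding whether $\theta=0$ is complete for the existential theory of the reals.

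2020 *Mathematics Subject Classification.* 90C29, 90C46, 90C31, 14P10.

*Key words and phrases.* directional minimality, approximate minima, multiplier rule, Hölder error bound, polyhedral cones.

## 1. Introduction

Directional Pareto minimality, introduced in [5], compares a point only with the points reached from it along a prescribed set $L$ of directions. Building on the work of Durea [7], Chelmuş [4] defined δ-approximate directional minima and stated a multiplier rule for them. In that rule one multiplier serves all the directions of $L$, and the errors are of order $\sqrt\delta$.

The statement [4, Theorem 3.4] places no condition on $L$, but some condition is needed. Indeed, it is well known that several objectives can have a common descent direction and none along the coordinate axes (see [6, Remark 3.1] and Example 2.3 below). The rule for exact minima in [5, Theorem 3.9] assumes that $\operatorname{cone}L$ is convex, although many nonconvex cones satisfy it too. This leads to our question:

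*If the multiplier rule holds for exact minima with respect to $L$, with what accuracy does it hold for approximate ones?*

We answer it for smooth objectives when $\operatorname{cone}L$ is a finite union of polyhedral cones. The linear error bounds of Hoffman [8] and Robinson [11] for polyhedral data suggest that the order $\sqrt\delta$ should survive, and for one objective it does. For two or more objectives the order is $\delta^\theta$, and every rational $\theta\in(0,1/2]$ occurs. In $\mathbb R^n$ the least positive exponent is $2^{-\Theta(n)}$. Near $1/2$ the answer depends on the number of objectives. The distance from $1/2$ to the next exponent is exactly $1/(2n-2)$ for two objectives, and it is $2^{-\Theta(n)}$ for three or more.

The underlying problem is to compare criticality along each direction with criticality certified by one multiplier. The closest work we know is [6], where a linear comparison of this kind is *assumed* along the iterates of a direct-search method (Assumption 3.5 there). We know of no earlier determination of the exponents.

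Several of our tools have precedents. Exponentially small exponents produced by repeated multiplication are familiar for semidefinite and polynomial systems [2, 12]. Bounding an exponent independently of the number of constraints, by quantifier elimination, follows an idea of [2]. Encoding arithmetic by incidences goes back to von Staudt and Mnëv [10], and ruled quadrics are used in [9] to impose quadratic relations on line transversals. Here the encoding must also track errors of different sizes, since these determine the exact exponent.

Section 2 defines the exponent and proves that it is rational. Section 3 proves the gap for two objectives. Section 4 constructs sets with a prescribed exponent, and closes with the main theorem, the complexity result and an example.

Throughout, $X=\mathbb R^n$ is Euclidean, with unit sphere $S_X$. We write $\operatorname{cone}L=[0,\infty)L$ and $L^+=\{b\mid\langle b,w\rangle\ge0\ \forall w\in L\}$. The symbol $d(\cdot,\cdot)$ denotes the infimal distance between two sets.

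The space $Y=\mathbb R^m$ is ordered by a closed, convex, pointed, solid, semialgebraic cone $Q$, for instance $\mathbb R^m_+$. We fix $u\in\operatorname{int}Q$ and put
$$\Lambda:=\{y^*\in Q^+\mid\langle y^*,u\rangle=1\},\qquad s(y):=\max_{y^*\in\Lambda}\langle y^*,y\rangle,\qquad \|y\|:=\max\{s(y),s(-y)\}.$$
The set $\Lambda$ is compact, convex and of dimension $m-1$. The vector $u$ and the elements of $\Lambda$ have norm one, and $y\in-Q$ if and only if $s(y)\le0$. Unless stated otherwise, the constants in $O(\cdot)$ and $\asymp$ may depend on $L$, $Q$ and $u$.

## 2. Approximate minima and the exponent of a set of directions

A nonempty set $L\subset S_X$ is called *polyhedral* if $\operatorname{cone}L$ is the union of finitely many convex cones $K_j$, each generated by a finite set $G_j\subset S_X$. From now on $L$ is polyhedral, and
$$G:=\bigcup_jG_j,\qquad C_j:=K_j^+,\qquad C:=\bigcap_jC_j=L^+ .$$

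According to [4, Definition 2.1], $\bar x$ is an $(\varepsilon,\delta,u)$-approximate Pareto directional minimum of $f\colon X\to Y$ with respect to $L$ if
$$f(\bar x+tw)+\delta u-f(\bar x)\notin -Q\qquad(w\in L,\ 0\le t<\varepsilon).$$
We consider maps with Lipschitz derivative. After a translation and a rescaling we may assume that $\bar x=0$, $\varepsilon=1$, $\|\nabla f(0)\|\le1$, and that $\nabla f$ is 1-Lipschitz. Let $\mathcal F_L(\delta)$ be the class of such maps for which $0$ is a $(1,\delta,u)$-approximate minimum with respect to $L$.

**Definition 2.1.** The map $f$ satisfies the *multiplier rule with tolerance* $\eta$ if there are $x\in X$, $y^*\in\Lambda$ and $z^*\in Y^*$ such that $\|x\|\le\eta$, $\|f(x)-f(0)\|\le\eta$, $\|z^*\|\le2\eta$ and
$$-\langle y^*+z^*,\nabla f(x)w\rangle\le\eta\|y^*+z^*\|\qquad\text{for all }w\in L.$$
We denote by $\eta_L(\delta)$ the infimum of the tolerances valid for all $f\in\mathcal F_L(\delta)$.

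We say that $L$ satisfies the *exact rule* if, at every local weak Pareto directional minimum $\bar x$ of every differentiable $f$, some $y^*\in\Lambda$ satisfies $\nabla f(\bar x)^*y^*\in L^+$.

**Remark 2.2.** For these maps, the conclusion of [4, Theorem 3.4] is the rule with tolerance $(1-\sqrt\delta)^{-2}-1\sim2\sqrt\delta$.

**Example 2.3.** Let $n=m=2$, $Q=\mathbb R^2_+$, $L=\{(\pm1,0),(0,\pm1)\}$ and $f(x)=(x_1-2x_2,\,x_2-2x_1)$. One objective increases along each direction of $L$, so $0$ is an approximate directional minimum for every $\delta>0$. The segment joining the two gradients misses $L^+=\{0\}$. Hence the rule fails for all small tolerances, and [4, Theorem 3.4], read for minima with respect to $L$, requires a hypothesis on $L$.

We now reduce the problem to a geometric one. A *gradient set* is a set $\Sigma=A^*\Lambda$ with $A\colon X\to Y$ linear. Equivalently, it is an affine image of $\Lambda$ in $X$. For $m=2$ the gradient sets are the segments. Put
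$$\|\Sigma\|:=\max_{b\in\Sigma}\|b\|=\|A\|,\qquad\alpha(\Sigma):=\max_jd(\Sigma,C_j),\qquad\beta(\Sigma):=d(\Sigma,C),$$
$$\omega(\sigma):=\max\{\beta(\Sigma)\mid\|\Sigma\|\le1,\ \alpha(\Sigma)\le\sigma\}.$$
Since $d(b,C_j)=\max\{-\langle b,w\rangle\mid w\in K_j,\ \|w\|\le1\}$, the minimax theorem gives
$$\alpha(\Sigma)=\max_{w\in L\cup\{0\}}\big(-s(Aw)\big).\tag{2.1}$$
By Hoffman's bound [8],
$$d(b,C_j)\asymp\max_{g\in G_j\cup\{0\}}(-\langle b,g\rangle),\qquad d(b,C)\asymp\max_{g\in G\cup\{0\}}(-\langle b,g\rangle)\qquad(b\in X).\tag{2.2}$$
Homogeneity gives $\omega(\lambda\sigma)\le\lambda\omega(\sigma)$ for $\lambda\ge1$. Taking $\Sigma=\{-\sigma w\}$ with $w\in L$ shows that $\sigma\le\omega(\sigma)\le1$ for $\sigma\le 1$.

**Proposition 2.4.** *For $0<\delta<1/2$ one has $\eta_L(\delta)\asymp\omega(\sqrt\delta)$.*

*Proof.* Let $f\in\mathcal F_L(\delta)$, $A=\nabla f(0)$, $w\in L$ and $t=\sqrt{2\delta}$. As in [6, Lemma 3.2], Taylor's formula yields
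$$-\delta<s(f(tw)-f(0))\le t\,s(Aw)+t^2/2 .$$
Thus $\alpha(A^*\Lambda)\le\sqrt{2\delta}$, and some $y^*\in\Lambda$ satisfies $d(A^*y^*,C)\le\sqrt2\,\omega(\sqrt\delta)$. The rule holds with this tolerance, with $x=0$ and $z^*=0$.

Conversely, let $A$ attain $\omega(\sqrt\delta)$ and put $f(x)=Ax+\frac12\|x\|^2u$. For $w\in L$ and $t\ge0$ we have $s(f(tw))\ge-t\sqrt\delta+t^2/2>-\delta$, so $f\in\mathcal F_L(\delta)$. Suppose that $f$ satisfies the rule with tolerance $\eta\le1$. Then $\|y^*+z^*\|\le3$, and for $w\in L$,
$$-\langle y^*,Aw\rangle=-\langle y^*+z^*,\nabla f(x)w\rangle+\langle z^*,Aw\rangle+\langle y^*+z^*,u\rangle\langle x,w\rangle\le8\eta .$$
By (2.2), $\omega(\sqrt\delta)=O(\eta)$. For $\eta>1$ this is trivial. □

We use the following form of quantifier elimination [3]. Suppose that a subset of $\mathbb R^k\times\mathbb R^2$ is defined by a Boolean combination of sign conditions on polynomials of degree at most $d$, where $d\ge2$. Then its projection to $\mathbb R^2$ has such a description with degrees $d^{O(k)}$. The implied constant is absolute, whatever the number of polynomials.

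We write $\operatorname{den}\theta$ for the reduced denominator of a rational number $\theta$.

**Theorem 2.5.** *There is a rational $\theta(L)\in[0,1/2]$ such that $\eta_L(\delta)\asymp\delta^{\theta(L)}$ as $\delta\downarrow0$. It satisfies $\operatorname{den}\theta(L)\le c^n$, where $c$ depends only on $Q$ and $u$. Moreover, $\theta(L)>0$ if and only if $L$ satisfies the exact rule.*

*Proof.* Define $\tilde\alpha,\tilde\beta,\tilde\omega$ as above, with the distances replaced by the right-hand sides of (2.2). Then $\tilde\omega\asymp\omega$.

By the minimax theorem and Carathéodory's theorem in $Y$, we have $\tilde\beta(A^*\Lambda)\ge t$ if and only if there are $g_0,\dots,g_m\in G\cup\{0\}$ with
$$\operatorname{conv}\{Ag_0,\dots,Ag_m\}\cap(-tu-Q)\ne\emptyset .$$
This is a fixed semialgebraic condition on $(Ag_0,\dots,Ag_m,t)$. The inequality $\tilde\alpha>\sigma$ has the same description, with $-\sigma u-\operatorname{int}Q$ and with the generators taken from one set $G_j\cup\{0\}$. Finally, $\|A\|\le1$ is a fixed semialgebraic condition on the $m\times m$ matrix $AA^*$. All three conditions are therefore described by polynomials whose degrees are bounded in terms of $Q$ and $u$.

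Eliminate the $mn$ entries of $A$. The set $\{(\sigma,t)\mid\sigma>0,\ t\le\tilde\omega(\sigma)\}$ is then described by nonzero polynomials of degree at most $c_0^n$, with $c_0=c_0(Q,u)$.

Since $\tilde\omega$ is semialgebraic and $\sigma\le\omega(\sigma)\le 1$, its Puiseux expansion gives $\tilde\omega(\sigma)\asymp\sigma^\gamma$ with $\gamma\in[0,1]$. The points $(\sigma,\tilde\omega(\sigma))$ lie on the boundary of the above set, so one of the polynomials vanishes at such points along a sequence $\sigma\downarrow0$. Two of its monomials must have the same order, that is, $i+j\gamma=i'+j'\gamma$ with $j\ne j'$. Hence $\gamma$ is rational and $\operatorname{den}\gamma\le c_0^n$. By Proposition 2.4 we can take $\theta(L)=\gamma/2$.

By compactness, $\omega(\sigma)\to\omega(0)$ as $\sigma\downarrow0$. So $\theta(L)>0$ means that $\alpha(\Sigma)=0$ implies $\beta(\Sigma)=0$. By (2.1), the derivative $A$ at a weak directional minimum has $\alpha(A^*\Lambda)=0$. Conversely, every linear map with this property has a weak directional minimum at $0$. This proves the last assertion. □

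**Remark 2.6.** We have $\theta(L)=1/2$ if $m=1$, by (2.2), and also if $\operatorname{cone}L$ is convex, since then $\alpha=\beta$. If $L$ lies in an open half-space, then $\theta(L)\in\{0,1/2\}$. Indeed, choose $h$ with $\langle h,g\rangle\ge1$ on $G$. Then $\alpha(\Sigma+\alpha(\Sigma)h)=0$, so the exact rule implies $\beta(\Sigma)\le\|h\|\alpha(\Sigma)$.

It will be convenient to normalize $\beta(\Sigma)$ instead of $\|\Sigma\|$.

**Lemma 2.7.** *Let $\rho\ge0$. Then $\theta(L)\le\frac{\rho}{2(1+\rho)}$ if and only if, along some sequence $\tau\downarrow0$, there are gradient sets with*
$$\alpha(\Sigma)=O(\tau),\qquad 1/\beta(\Sigma)=O(1),\qquad\|\Sigma\|=O(\tau^{-\rho}).$$
*In that case they can be chosen with $\alpha(\Sigma)\le\tau$ and $\beta(\Sigma)=1$.*

*Proof.* Write $\theta=\theta(L)$, so that $\omega(\sigma)\asymp\sigma^{2\theta}$. Given such sets, multiply them by a small fixed multiple of $\tau^\rho$. This gives $\tau^\rho=O(\omega(\tau^{1+\rho}))$, whence $2\theta(1+\rho)\le\rho$.

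Conversely, divide a set attaining $\omega(\sigma)$ by $\omega(\sigma)$, and put $\tau=\sigma/\omega(\sigma)\asymp\sigma^{1-2\theta}$. The resulting set has $\beta=1$, $\alpha\le\tau$ and norm $O(\tau^{-2\theta/(1-2\theta)})$, which is $O(\tau^{-\rho})$. □

## 3. A gap for two objectives

Suppose that a segment nearly meets every $C_j$ and stays away from $C$. We show that it can be replaced by such a segment of controlled length. The idea is to fix one point of the segment and describe the admissible directions by linear inequalities. Part of the allowed error is spent on making the determinants of this system large.

**Lemma 3.1.** *Let $\mathcal P$ be a finite family of nonzero polynomials on $\mathbb R^N$ of degree at most $d$. There is $\gamma>0$ such that every cube $c^0+[0,\tau]^N$ with $0<\tau\le1$ contains a point $c$ with $|P(c)|\ge\gamma\tau^d$ for all $P\in\mathcal P$.*

*Proof.* The top homogeneous part of $\zeta\mapsto P(c^0+\tau\zeta)$ is $\tau^{\deg P}$ times that of $P$. The coefficient norm of this polynomial is therefore at least a fixed multiple of $\tau^d$. It remains to note that $\max_{\zeta\in[0,1]^N}\min_i|R_i(\zeta)|$ is continuous and positive on the compact set of $|\mathcal P|$-tuples $(R_i)$ of polynomials of degree at most $d$ and coefficient norm one. □

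**Theorem 3.2.** *Let $m=2$ and $n\ge2$. Then either $\theta(L)=\frac12$ or $\theta(L)\le\frac{n-2}{2(n-1)}$.*

*Proof.* Suppose that $\theta(L)<1/2$. By Lemma 2.7, for arbitrarily small $\tau$ there is a segment $\Sigma$ with $\beta(\Sigma)=1$ and $\alpha(\Sigma)\le\tau$. From it we build a segment satisfying the conditions of Lemma 2.7 with $\rho=n-2$.

*Step 1: reduction to a face.* Choose $b_0\in\Sigma$ and $h\in C$ at distance one, and put $q=b_0-h$. The optimality conditions for this nearest pair are
$$\langle q,h\rangle=0,\qquad -q\in\operatorname{cone}\operatorname{conv}G,\qquad\langle b-h,q\rangle\ge1\quad(b\in\Sigma).$$
Let $G'=\{g\in G\mid\langle h,g\rangle=0\}$ and $G_j'=G_j\cap G'$. Since $h$ is nonnegative on $G$, we have $-q\in\operatorname{cone}\operatorname{conv}G'$.

Take $b_j\in\Sigma$ with $d(b_j,C_j)\le\tau$. The span of $\Sigma-h$ contains $q$ and has dimension at most two. Hence there are a vector $p\perp q$ and real numbers $t_j$ with $(b_j-h)/\langle b_j-h,q\rangle=q+t_jp$. It follows that
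$$\langle q+t_jp,g\rangle\ge-\tau\qquad(g\in G_j').\tag{3.1}$$

*Step 2: two test vectors from a fixed finite set.* Write $-q$ as a nonnegative combination of linearly independent elements of $G'$. The sum of the coefficients is at most $1/(2\kappa)$, where $\kappa>0$ depends only on $G$. Hence the polytope $p^\perp\cap\operatorname{conv}G'$ has a point, and so a vertex $v$, with $\langle q,v\rangle\le-2\kappa$.

For $\tau<2\kappa$, (3.1) shows that $v\notin G'$. Thus $v$ is the point where $p^\perp$ crosses an edge of $\operatorname{conv}G'$ that is not contained in $p^\perp$.

Once and for all, divide each segment joining two points of $G$ into pieces of length at most $\kappa$. Let $V\supset G$ be the finite set of division points. The endpoints $v_+,v_-\in V\cap\operatorname{conv}G'$ of a piece of this edge containing $v$ can be labelled so that
$$\langle q,v_\pm\rangle\le-\kappa,\qquad\langle p,v_+\rangle\ge0\ge\langle p,v_-\rangle,\qquad\langle p,v_+\rangle\ne\langle p,v_-\rangle.\tag{3.2}$$

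*Step 3: balancing the two ends.* Let $W_\pm$ consist of $v_\pm$ and of those $g$ with $\langle q,g\rangle<-\tau$ that belong to some $G_j'$ with $\pm t_j>0$. For such $g$, (3.1) gives $\pm\langle p,g\rangle>0$. Hence the numbers
$$r_\pm:=\min_{g\in W_\pm}\frac{\pm\langle p,g\rangle}{|\langle q,g\rangle|}$$
are nonnegative, and by (3.2) they are not both zero.

If $t_jr_+>1$, replace $t_j$ by $1/r_+$. This preserves (3.1). When $\langle q,g\rangle<-\tau$, it does so by the definition of $r_+$. Otherwise the inequality holds at $0$ and at the old $t_j$, hence in between. Likewise, replace $t_j$ by $-1/r_-$ if $-t_jr_->1$.

Put $r=(r_++r_-)/2$ and $\lambda=(r_+-r_-)/2$. Now $\lambda t_j\le1/2$ for every $j$, and we define
$$\hat p=\frac{p+\lambda q}{r},\qquad\hat t_j=\frac{rt_j}{1-\lambda t_j}.$$
The numbers $\hat t_j$ and $t_j$ have the same sign, and $q+\hat t_j\hat p=(q+t_jp)/(1-\lambda t_j)$. Therefore
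$$\langle q+\hat t_j\hat p,g\rangle\ge-2\tau\quad(g\in G_j'),\qquad\pm\langle\hat p,g\rangle\ge|\langle q,g\rangle|\quad(g\in W_\pm).\tag{3.3}$$
The second inequality is an equality at the vectors $g_\pm\in W_\pm$ attaining $r_\pm$. These two vectors are linearly independent, because $q$ is negative on both while $\hat p$ takes opposite signs on them.

*Step 4: a short direction.* Introduce variables $c=(c_g)_{g\in G}$. Consider the matrices with at most $n$ rows, of which at most $n-2$ have the form $c_gg'-c_{g'}g$ with $g,g'\in G$, while the others belong to $V$. Their minors form a fixed finite family of polynomials in $c$ of degree at most $n-2$. By Lemma 3.1 we can choose
$$c_g\in[\langle q,g\rangle+2\tau,\ \langle q,g\rangle+3\tau]\qquad(g\in G)$$
so that every minor that is not identically zero has modulus at least $\gamma\tau^{n-2}$.

Let $\Omega$ be the polyhedron of all $\tilde p\in X$ such that
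$$\pm\langle\tilde p,g\rangle\ge|\langle q,g\rangle|\quad(g\in W_\pm),\quad\text{with equality at }g_\pm,\tag{3.4}$$
$$\operatorname{sgn}(t_j)\,\langle\tilde p,c_gg'-c_{g'}g\rangle\ge0\qquad(g,g'\in G_j',\ c_{g'}<0\le c_g).\tag{3.5}$$
By (3.3), $c_g+\hat t_j\langle\hat p,g\rangle\ge0$ on $G_j'$. Multiplying this inequality by $-c_{g'}$, multiplying the one for $g'$ by $c_g$, and adding, we obtain (3.5) for $\hat p$. Thus $\hat p\in\Omega$.

A minimal nonempty face of $\Omega$ is the affine subspace defined by the constraints that are tight on it. Among their normals choose a basis of their span that contains $g_+$ and $g_-$. At most $n-2$ of its members come from (3.5). The coefficients and the right-hand sides are bounded. Cramer's rule, applied to a nonsingular maximal square submatrix, therefore gives
$$\tilde p\in\Omega,\qquad\|\tilde p\|=O(\tau^{-(n-2)}).$$

*Step 5: the new segment.* If $c_g\ge0$ throughout $G_j'$, put $\tilde t_j=0$. Otherwise $t_j\neq0$ by (3.1), and each $g'\in G'_j$ with $c_{g'}<0$ lies in $W_{\operatorname{sgn}t_j}$. In that case put
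$$\tilde t_j=\operatorname{sgn}(t_j)\max\Big\{\frac{|c_{g'}|}{|\langle\tilde p,g'\rangle|}\ \Big|\ g'\in G_j',\ c_{g'}<0\Big\}.$$
Since $|c_{g'}|\le|\langle q,g'\rangle|$, (3.4) gives $|\tilde t_j|\le1$.

We claim that $c_g+\tilde t_j\langle\tilde p,g\rangle\ge0$ on $G_j'$. This is clear if $\tilde t_j=0$, and for $c_g<0$ it holds by definition. For $c_g\ge0$, apply (3.5) with a vector $g'$ attaining the maximum, for which $\tilde t_j\langle\tilde p,g'\rangle=-c_{g'}$. The claim gives
$$\langle q+\tilde t_j\tilde p,g\rangle\ge-3\tau\qquad(g\in G_j').$$

For each subset $G'$ that can arise in Step 1, fix in advance a vector $\tilde h$ that vanishes on $G'$ and is at least $1$ on $G\setminus G'$. Define
$$\tilde\Sigma:=q+(1+\|\tilde p\|)\tilde h+[-1,1]\,\tilde p .$$
Then $\|\tilde\Sigma\|=O(\tau^{-(n-2)})$. The point of $\tilde\Sigma$ with parameter $\tilde t_j$ is at least $-3\tau$ on all of $G_j$, so $\alpha(\tilde\Sigma)=O(\tau)$ by (2.2).

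Finally, by (3.4), some $\tilde v\in[v_+,v_-]$ is orthogonal to $\tilde p$. It has norm at most one and is nonnegative on $C$, while $\langle b,\tilde v\rangle=\langle q,\tilde v\rangle\le-\kappa$ for all $b\in\tilde\Sigma$. Hence $\beta(\tilde\Sigma)\ge\kappa$, and Lemma 2.7 completes the proof. □

## 4. Sets of directions with a prescribed exponent

In this section $m\ge2$. A *system* consists of the following data:

- a finite index set $I\ni0$ and an output index $o\in I$;
- a nonempty polytope $\Pi\subset\{p\in[0,2]^I\mid p_0=1\}$;
- a set $\mathcal M\subset I^3$, where $(i,j,k)$ stands for the equation $p_k=p_ip_j$;
- a set $\mathcal Z$ of pairs $(i,k)\in I^2$ with $k\notin\{0,i\}$, where $(i,k)$ stands for the equation $p_k=0$, with its error measured relative to $p_i$.

Let $J$ consist of $0$ and the middle indices of the triples in $\mathcal M$. Take
$$X=\mathbb R^I\times\mathbb R^J\times\mathbb R^{m-2},\qquad x=(z,z',\xi_3,\dots,\xi_m),\qquad\pi x:=(z_0,z_0',\xi_3,\dots,\xi_m)\in\mathbb R^m .$$
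Denote by $e_1,\dots,e_m$ the standard basis of $\mathbb R^m$ and by $z_J$ the restriction of $z$ to $J$. Put $H=\{x\mid z\ge0,\ \|x\|_\infty\le4z_0\}$. We associate with the system the polyhedral cones
$$
\begin{aligned}
C_1&=\{(z,0,0)\mid z\in\operatorname{cone}\Pi\},\\
C_2&=\{(0,z',0)\mid\|z'\|_\infty\le2z_0'\},\\
C_l&=\text{the nonnegative }\xi_l\text{-axis}&&(3\le l\le m),\\
C_=&=\{x\in H\mid\pi x=z_0(e_1+e_2),\ z'=z_J\},\\
C_{ijk}&=\{x\in H\mid\pi x=z_0e_1+z_ie_2,\ z_j'=z_k\}&&((i,j,k)\in\mathcal M),\\
C_{ik}&=\{x\in H\mid\pi x=z_0e_1+z_ie_m,\ z_k=0\}&&((i,k)\in\mathcal Z),\\
C_-&=-\{x\in H\mid\pi x=z_0(e_1+\dots+e_{m-1})-z_oe_m\}.
\end{aligned}
$$
Let $L$ be the set of unit vectors in the union of their dual cones. Then $L$ is polyhedral, and the listed cones play the role of the $C_j$ of Section 2. Since $C_1\cap C_2=\{0\}$, we have $\beta(\Sigma)=d(0,\Sigma)$.

The next two lemmas pass from approximate solutions of the system to gradient sets and back. Constants may depend on the system.

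**Lemma 4.1.** *Let $\tau\ge0$ and let $p\in\Pi$ satisfy $p_o>0$, $p_k=p_ip_j$ on $\mathcal M$, and $p_k\le\tau p_i$ on $\mathcal Z$. Then there is a gradient set with $\alpha(\Sigma)\le\tau$, $\beta(\Sigma)\ge m^{-1/2}$ and $\|\Sigma\|=O(1/p_o)$.*

*Proof.* Define $E\xi=(\xi_1p,\xi_2p_J,\xi_3,\dots,\xi_m)$, so that $\pi E\xi=\xi$, and let $\nu=(p_o/m,\dots,p_o/m,1)$. To the cones $C_l$ $(1\le l\le m)$, $C_=$, $C_{ijk}$, $C_{ik}$ and $C_-$ assign, respectively,
$$\xi=e_l,\quad e_1+e_2,\quad e_1+p_ie_2,\quad e_1+p_ie_m,\quad p_oe_m-(e_1+\dots+e_{m-1}).$$
In each case $\|\xi\|_\infty\le2$ and $\langle\nu,\xi\rangle\ge p_o/m$. The vector $E\xi$ belongs to its cone, except possibly for $C_{ik}$. There it suffices to replace the coordinate $z_k$ by $0$, a change of size $p_k\le\tau p_i\le\tau\langle\nu,\xi\rangle$. Thus $E\xi/\langle\nu,\xi\rangle$ is always within $\tau$ of its cone.

Fix an affine image $\Lambda'\subset\mathbb R^{m-1}$ of $\Lambda$ containing $[-2m,2m]^{m-1}$. The gradient set
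$$\Sigma=\{E\xi\mid\langle\nu,\xi\rangle=1,\ (\xi_1,\dots,\xi_{m-1})\in p_o^{-1}\Lambda'\}$$
contains all these normalized points and has norm $O(1/p_o)$. On it, $\|E\xi\|\ge\|\xi\|_2\ge1/\|\nu\|_2\ge m^{-1/2}$. □

**Lemma 4.2.** *Let $\Sigma$ be a gradient set with $\beta(\Sigma)=1$ and $\alpha(\Sigma)\le\tau$, where $\tau$ is small enough. Then there is $p\in\Pi$ such that $1/\|\Sigma\|=O(p_o)$ and*
$$p_k=O\big(\tau(p_i+p_o)\big)\ \text{ on }\mathcal Z,\qquad p_k-p_ip_j=\begin{cases}O(\tau)&\text{if }m=2,\\ O(\tau p_o)&\text{if }m\ge3,\end{cases}\ \text{ on }\mathcal M .$$

*Proof.* For each listed cone $\Gamma$ choose $b_\Gamma\in\Sigma$ and $x_\Gamma\in\Gamma$ with $\|b_\Gamma-x_\Gamma\|\le\tau$. Then $\|x_\Gamma\|\ge1/2$, and $\|x_\Gamma\|=O(\|\pi x_\Gamma\|)$ by the form of the cones. In particular $\pi x_{C_l}=\lambda_le_l$, with $\lambda_l>0$ bounded away from zero.

The $m$ vectors $b_{C_l}/\lambda_l$ are bounded, and $\pi$ maps them to $e_l+O(\tau)$. Since $\operatorname{span}\Sigma$ has dimension at most $m$, they form a basis of it. Thus the restriction of $\pi$ to $\operatorname{span}\Sigma$ has an inverse $E$ of norm $O(1)$.

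Let $q$ be the point of $\Sigma$ nearest to $0$, so that $\|q\|=1$ and $\langle q,b\rangle\ge1$ on $\Sigma$. Put $\nu=E^*q$, a bounded vector. We have
$$E\pi x_\Gamma=b_\Gamma+O(\tau)=x_\Gamma+O(\tau),$$
and consequently
$$\langle\nu,\pi x_\Gamma\rangle\ge\tfrac12,\qquad x_\Gamma-E\pi x_\Gamma=O\big(\tau\langle\nu,\pi x_\Gamma\rangle\big).\tag{4.1}$$
For $\Gamma=C_l$ this gives $\nu_l\ge1/(2\lambda_l)>0$ and $Ee_l=x_{C_l}/\lambda_l+O(\tau\nu_l)$. Since $\lambda_1\le2\|\Sigma\|$, we also get $\nu_1\ge1/(4\|\Sigma\|)$.

Write $x_{C_1}=\lambda_1(p,0,0)$ with $p\in\Pi$, and $x_{C_2}=\lambda_2(0,p',0)$. By (4.1), every real multiple $x=(z,z',\dots)$ of any $x_\Gamma$ satisfies
$$\|z-\xi_1p\|+\|z'-\xi_2p'\|=O\Big(\tau\sum_l\nu_l|\xi_l|\Big),\qquad\text{where }\xi=\pi x.\tag{4.2}$$
We apply this to each of the remaining cones, choosing the multiple with $z_0=1$.

For $C_-$, (4.1) gives $\nu_1+\dots+\nu_{m-1}<\nu_mz_o$. Then (4.2) gives $\|z-p\|=O(\tau z_o)$, so $z_o\le2p_o$. Hence
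$$\nu_1+\dots+\nu_{m-1}=O(p_o),\tag{4.3}$$
and in particular $1/\|\Sigma\|=O(p_o)$.

For $C_{ik}$ we get $\|z-p\|=O(\tau(\nu_1+z_i))$. Thus $z_i=O(p_i+\nu_1)$. Since $z_k=0$, it follows that $p_k=O(\tau(p_i+\nu_1))$, and (4.3) gives the required estimate.

Put $\mu=\tau(\nu_1+\nu_2)$. For $C_=$ we get $p'=p_J+O(\mu)$. For $C_{ijk}$ we get $z=p+O(\mu)$ and $z'=z_ip'+O(\mu)$. Since $z_j'=z_k$, it follows that $p_k-p_ip_j=O(\mu)$. We always have $\mu=O(\tau)$, and for $m\ge3$ (4.3) gives $\mu=O(\tau p_o)$. □

The last sentence of this proof explains why the gap of Section 3 is special to two objectives. With a third objective, products are computed to a precision finer than the output. We can now prove the main result.

**Theorem 4.3.** *Fix $m\ge2$, $Q$ and $u$.*

(i) *The exponents $\theta(L)$ of polyhedral sets of directions, over all dimensions, are exactly the rationals in $[0,1/2]$.*

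(ii) *For a rational $\theta\in(0,1/2)$, let $n(\theta)$ be the least dimension in which it occurs. With constants depending only on $Q$ and $u$,*
$$n(\theta)\asymp\begin{cases}\log\operatorname{den}\theta+\dfrac1{1-2\theta}&\text{if }m=2,\\[2mm] \log\operatorname{den}\theta&\text{if }m\ge3.\end{cases}$$

(iii) *If $m=2$ and $n\ge2$, the largest exponent below $1/2$ in $\mathbb R^n$ equals $\frac{n-2}{2(n-1)}$.*

*Proof.* The lower bounds in (ii) follow from Theorems 2.5 and 3.2, the latter giving $n-1\ge(1-2\theta)^{-1}$.

By Lemmas 2.7, 4.1 and 4.2, a system has exponent exactly $\frac{\rho}{2(1+\rho)}$ if the following two properties hold for all small $\tau>0$:

(a) some $p$ as in Lemma 4.1 has $p_o=\tau^\rho$;

(b) every $p$ as in Lemma 4.2 has $p_o=O(\tau^\rho)$.

Indeed, (a) gives the upper bound on the exponent. By (b), every set in Lemma 4.2 has norm at least a fixed multiple of $\tau^{-\rho}$, which excludes every smaller exponent. In all the systems below, $\Pi=\{p\in[0,1]^I\mid p_0=1\}$.

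*Integer $\rho$.* Take $I=\{0,\dots,\rho\}$, $o=\rho$, $\mathcal M=\emptyset$ and $\mathcal Z=\{(l-1,l)\mid1\le l\le\rho\}$. The choice $p_l=\tau^l$ gives (a). In Lemma 4.2, induction gives $p_l=O(\tau^l+\tau p_o)$, and the case $l=\rho$ gives (b). The dimension is $\rho+m$. Together with Theorem 3.2, this proves (iii). It also realizes $\theta=0$, while $\theta=1/2$ occurs by Remark 2.6.

Now let $\theta\in(0,1/2)$ be rational. Write $\rho=2\theta/(1-2\theta)=a/b$, with positive integers $a,b$ such that $a+b=\operatorname{den}\theta$.

We use addition chains. These are finite sets $I_0\supset\{0,1\}$ of nonnegative integers in which each element $k\ge2$ has a chosen representation $k=i+j$ by smaller elements. By repeated doubling and adding one, any two integers in $[0,a+b]$ lie in a chain with at most $2+4\log_2(a+b)$ elements. Let $\mathcal M$ be the set of chosen triples. By induction,
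$$|p_k-p_ip_j|\le\mu\ \text{ on }\mathcal M\quad\Longrightarrow\quad p_k=p_1^k+O(\mu)\ \text{ for }k\in I_0.\tag{4.4}$$

*The case $m\ge3$.* Let $I$ be such a chain containing $a$ and $b$, with $o=a$ and $\mathcal Z=\{(0,b)\}$. The choice $p_i=\tau^{i/b}$ gives (a). In Lemma 4.2 we have $p_b=O(\tau)$, so (4.4) yields $p_1=O(\tau^{1/b})$. It also yields $p_a=p_1^a+O(\tau p_a)$, which implies (b). The dimension is at most $2|I|+m-2$.

*The case $m=2$.* Write $a=a_0+\ell b$ with $0\le a_0<b$, and let $I_0$ be such a chain containing $a_0$ and $b$. Form $I$ by adding new indices $o_1,\dots,o_\ell$. Put $o_0=a_0$, $o=o_\ell$ and
$$\mathcal Z=\{(0,b)\}\cup\{(o_{l-1},o_l)\mid1\le l\le\ell\}.$$
For (a), take $p_i=\tau^{i/b}$ on $I_0$ and $p_{o_l}=\tau^{l+a_0/b}$.

In Lemma 4.2, (4.4) again yields $p_1=O(\tau^{1/b})$. Since $a_0<b$, it also yields $p_{a_0}=p_1^{a_0}+O(\tau)=O(\tau^{a_0/b})$. Induction then gives $p_{o_l}=O(\tau^{l+a_0/b}+\tau p_o)$, and the case $l=\ell$ gives (b). The dimension is at most $2|I_0|+\ell$, and $\ell\le\rho<(1-2\theta)^{-1}$.

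This proves the upper bounds in (ii). Together with Theorem 2.5, it proves (i). □

An exponent occurring in $\mathbb R^n$ also occurs in $\mathbb R^{n+1}$, since replacing $L$ by $L\times\{0\}$ leaves $\omega$ unchanged. Taking $\theta=2^{-k}$ and $\theta=1/2-2^{-k}$, and using the bound on denominators, we obtain the two estimates $2^{-\Theta(n)}$ stated in the Introduction.

The construction also determines the complexity of testing the exact rule. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. By [1], it is $\exists\mathbb R$-complete to decide whether a list of equations of the forms $p_i=1$, $p_i+p_j=p_k$ and $p_ip_j=1$ has a solution with all variables in $[1/2,2]$.

**Corollary 4.4.** *Fix $m\ge2$ and $Q=\mathbb R^m_+$, and let the cones $K_j$ be given by rational generators. Deciding whether the exact rule fails is $\exists\mathbb R$-complete. It remains $\exists\mathbb R$-hard under the promise that $\theta(L)\in\{0,1/2\}$.*

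*Proof.* The rule fails if and only if $\alpha(A^*\Lambda)=0<\beta(A^*\Lambda)$ for some $A$. This says that for each $j$ there is a nonzero $y_j^*\ge0$ with $A^*y_j^*\in C_j$, and that $Av<0$ componentwise for some nonnegative combination $v$ of the generators. That is an existential sentence of polynomial size.

Given a list of equations as above, add an index $0$ with $p_0=1$. Let $\Pi$ express the bounds and the linear equations. We may assume $\Pi\ne\emptyset$, as this can be tested by linear programming. Put a triple $(i,j,0)$ in $\mathcal M$ for each equation $p_ip_j=1$, and take $\mathcal Z=\emptyset$ and $o=0$. The cones $K_j$ are generated by the normals of the inequalities defining the listed cones, so they are computable in polynomial time.

If the equations have a solution, Lemma 4.1 with $\tau=0$ gives $\theta(L)=0$. If $\theta(L)<1/2$, then Lemmas 2.7 and 4.2 and the compactness of $\Pi$ produce a solution. □

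**Example 4.5.** Let $Q=\mathbb R^2_+$ and $u=(1,1)$. The system with $\rho=1$ gives the following cone in $\mathbb R^3$, after a redundant piece is removed:
$$\operatorname{cone}L=\{w_3\ge0\}\cup\{w_1+w_3\ge0\}\cup\{w_1\ge0,\ w_1+w_2\ge0\}\cup\{w_1\le0,\ w_1+4w_2\le4w_3\}.$$
It satisfies the exact rule, and $\theta(L)=1/4$. To see the loss of accuracy directly, let $0<\tau\le1$ and
$$f(x)=(x_1+\tau x_2,\ -x_1-\tau x_2+\tau x_3)+\tfrac12\|x\|^2u .$$
The gradient set at $0$ consists of the points $b_\lambda=(\lambda,\ \lambda\tau,\ \tau(1-\lambda)/2)$ with $|\lambda|\le1$. The points $b_0$, $b_1$ and $b_{-1}$ lie in the duals of the first, third and fourth pieces. For $\lambda=\tau/(2+\tau)$, the point $b_\lambda$ is within $\tau^2/2$ of the dual of the second piece. Hence $0$ is a $(1,\delta,u)$-approximate directional minimum with $\delta=\tau^4$.

On the other hand, $L$ contains $(\pm1,0,0)$ and $(0,0,-1)$. Therefore every multiplier at $0$ has an error
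$$\max_{w\in L}(-\langle b_\lambda,w\rangle)\ge\max\{|\lambda|,\ \tau(1-\lambda)/2\}\ge\tfrac13\delta^{1/4}.$$

## 5. Concluding remarks

For nonconvex polyhedral sets of directions, the exact multiplier rule always implies an approximate one, but the exponent can be exponentially small in the dimension. More regular objectives do not help. The lower bound in Proposition 2.4 comes from quadratic maps whose scalarizations by $\Lambda$ are strongly convex.

Three questions remain open. We have not listed all the exponents occurring in a given dimension $n\ge3$. We do not know whether, for $m\ge3$, the exponent of a fixed $L$ can depend on the ordering cone. It would also be of interest to know whether an analogue of Theorem 3.2 holds for the functionally constrained problems considered in [4].
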